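# Marginal Consistency over Convex Cones: Treewidth, Treedepth, or All Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nonnegative functions on the edges of a tree are marginals of a single function as soon as their overlapping marginals agree. Werner asked whether this holds in other commutative semigroups, and he defined a hierarchy of stronger consistency conditions. The lowest level is known to fail in some semigroups. We ask how high one must then go to guarantee global consistency, for pairwise networks with arbitrary finite domains and values in a closed pointed convex cone of finite dimension. There are three cases. For a simplicial cone, the required level is given by the treewidth of the graph, as for ordinary marginals. For any other polyhedral cone, it is governed by the treedepth $D$: it lies between $\sqrt{D/2}$ and a cone-dependent multiple of $D$, and it is $\Theta(D)$ on graphs of bounded treewidth. In particular, a chain of $n$ variables requires level $\Theta(\log n)$, even with six states per variable. For a nonpolyhedral cone, only the top level suffices, whatever the graph. The last two cases occur in simple semirings of sum-product and expectation type.

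**Index Terms**—Marginal consistency, commutative semigroup, convex cone, marginal polytope, graphical model, treewidth, treedepth, lower bound

## 1 Introduction

A collection of functions is *globally marginal consistent* if its members are marginals of one function. For three functions on a chain, this means that some $g$ satisfies

$$f_{12}=\sum_{x_3,x_4}g,\qquad f_{23}=\sum_{x_1,x_4}g,\qquad f_{34}=\sum_{x_1,x_2}g. \tag{1}$$

If the values are nonnegative reals, such a $g$ exists whenever neighboring functions have the same marginal on their shared variable. This holds on every tree [17], [18], and it is the reason why the local marginal polytope of a tree is exact. Database theory has the same result for relations [7].

System (1) uses only addition, so it makes sense in any commutative semigroup. Werner [20] considered it in this generality in his study of partition functions over semirings. He introduced a hierarchy of necessary conditions, in which the given functions must extend consistently to further sets of variables [20, Section 3.4]. He also asked whether agreement on single variables suffices for acyclic networks over other semigroups [20, Remark 2].

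The closest later work is by Atserias and Kolaitis [4], [5], continued in [6]. They proved that, over a positive commutative monoid, pairwise agreement implies global consistency on all acyclic hypergraphs if and only if the monoid has the *transportation property* [5]. This property says that two lists with equal sums are always the row and column sums of a matrix. Their theorem tells us when the bottom of the hierarchy fails. It does not tell us whether a slightly higher level repairs the failure.

For ordinary marginals, the required level is understood. Sets of size treewidth plus one suffice [19], and parity constructions going back to Tseitin [16] give matching lower bounds (see [3] for the relational version).

Vector values have been studied in quantum theory, where global consistency of unary functions with positive semidefinite values is called *joint measurability*. There are $n$ measurements that are not jointly measurable although every $n-1$ of them are [9], even for $2\times2$ matrices [2]. Incompatible measurements exist whenever the state space is not a simplex [13].

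### 1.1 Contribution

We study the whole hierarchy for the semigroups closest to $(\mathbb R_+,+)$, the closed pointed convex cones $K$ spanning $\mathbb R^d$. By *level $k$* we mean consistent extendability to all sets of at most $k$ variables. Let $\lambda(K,G)$ be the least $k\ge2$ for which level $k$ implies global consistency for all pairwise networks on the graph $G$, with arbitrary finite domains.

Suppose that $K$ has $\rho$ extreme rays and that $G$ has $n\ge2$ vertices, treewidth $w$ and treedepth $D$. We prove the following classification (Theorem 5).

| Cone | Required level |
|---|---|
| simplicial, $\rho=d$ | $\lambda=\max\{2,\,w+1\}$ |
| other polyhedral, $d<\rho<\infty$ | $\max\{w+1,\ D/(2w+2)\}\le\lambda\le(\rho-d+1)D$ |
| nonpolyhedral, $\rho=\infty$ | $\lambda=n$ |

The first row is essentially known and is included for completeness. The second row is the main result. It has the following consequence:

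> *Over a polyhedral cone that is not simplicial, a fixed level suffices for a class of graphs if and only if the class has bounded treedepth. On chains, a logarithmic level is both necessary and sufficient.*

Thus, among cones, the classical fact about trees cannot be extended beyond products of $\mathbb R_+$, even if agreement on single variables is replaced by any fixed level of the hierarchy.

The third row extends the phenomenon of [2], [9] to every nonpolyhedral cone. It also has a stronger form here, because the joint functions of the proper subsets must agree with one another.

The two bounds in the second row match up to a constant when the cone is fixed and the treewidth is bounded. For arbitrary graphs they leave a gap that is at most quadratic, and we do not close it.

## 2 Preliminaries

We follow the notation of [20]. Newly defined terms are set in **boldface**.

### 2.1 Networks and Levels

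Let $V$ be a set of $n$ variables, where variable $i$ has a finite nonempty domain $X_i$ of states. For $A\subseteq V$, put $X_A=\prod_{i\in A}X_i$. Let $(S,+)$ be a commutative semigroup. The **marginal** of $\phi\colon X_A\to S$ on $B\subseteq A$ is

$$\phi|_B(x_B)=\sum_{x_{A\setminus B}}\phi(x_A).$$

The element $\phi|_\emptyset\in S$ is the **total** of $\phi$.

Let $G$ be a graph on $V$, and let $E$ consist of its edges and all singletons. A **network on $G$** is a collection of functions $f_A\colon X_A\to S$, $A\in E$.

**Definition 1.** *A **$k$-family** is a collection $f_A\colon X_A\to S$, $|A|\le k$, such that $f_A|_B=f_B$ whenever $B\subseteq A$. For $k\ge2$, a network **has level $k$** if it extends to a $k$-family. It is **globally consistent** if some $g\colon X_V\to S$ satisfies $g|_A=f_A$ for all $A\in E$.*

In [20, Definition 8], a level is a set $J$ of pairs of subsets of $V$. Our level $k$ is the largest $J$ that involves only sets of size at most $k$. So if level $k$ does not imply global consistency, then neither does any such $J$.

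**Definition 2.** *For $n\ge2$, the **exact level** $\lambda(S,G)$ is the least $k\ge2$ such that every $S$-valued network on $G$ that has level $k$ is globally consistent, for all choices of the domains.*

Clearly $\lambda(S,G)\le n$.

### 2.2 Cones

A **cone** always means a closed convex cone $K$ that spans $\mathbb R^d$, $d\ge1$, and satisfies $K\cap(-K)=\{0\}$. Such a cone has a compact cross-section of dimension $d-1$ and is generated by its extreme rays. We denote their number by $\rho$.

The cone is **polyhedral** if $\rho<\infty$ and **simplicial** if $\rho=d$. A simplicial cone is linearly isomorphic to $\mathbb R_+^d$. These are the only cones with the transportation property, which in this setting is known as the Riesz decomposition property [1].

A **face** is a convex subcone $\Phi\subseteq K$ such that $p,q\in K$ and $p+q\in\Phi$ imply $p,q\in\Phi$. The extreme rays and $\{0\}$ are faces. For every face $\Phi$ and every $g\colon X_V\to K$, the definition gives

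$$g|_A(x_A)\in\Phi\quad\Longrightarrow\quad g(x_V)\in\Phi\ \text{ for all }x_V\text{ extending }x_A. \tag{2}$$

We use two classical theorems, both found in [11].

- *Helly's theorem.* Finitely many convex sets in an affine space of dimension $e$ have a common point if every $e+1$ or fewer of them do.
- *Tverberg's theorem.* Any $(r-1)(e+1)+1$ points in $\mathbb R^e$ can be partitioned into $r$ sets whose convex hulls have a common point.

### 2.3 Treewidth and Treedepth

We write $\mathrm{tw}(G)$ for the treewidth. The **treedepth** $\mathrm{td}(G)$ is defined recursively [12]. It is $0$ for the graph with no vertices, the maximum over the components for a disconnected graph, and $1+\min_i\mathrm{td}(G-i)$ for a connected graph.

Deleting a vertex lowers the treedepth by at most one. The chain $P_n$ with $n\ge2$ vertices has treewidth $1$ and treedepth $\lceil\log_2(n+1)\rceil$.

## 3 Upper Bound for Polyhedral Cones

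Over $\mathbb R_+$, functions of disjoint sets of variables with equal totals can be joined by taking their normalized product. In a polyhedral cone this can be done ray by ray, provided that all the functions split their total among the rays in the same way. We find a common splitting by Helly's theorem, and alternate this step with the usual conditioning on a few variables.

**Theorem 1.** *Let $K$ be polyhedral and $h=\rho-d+1$. Let $\mathrm{td}(G)\le D$ and let $(f_A)$ be a $K$-valued $hD$-family. Then some $g\colon X_V\to K$ satisfies $g|_A=f_A$ for all $A\in E\cup\{\emptyset\}$.*

**Proof.** Every $A\in E$ has $|A|\le D$, so the functions in the claim are defined. We use induction on $D$. If $V$ is empty, which covers $D=0$, take $g=f_\emptyset$.

*Case 1: $G$ has at most $h$ components.* Choose a set $U$ with one vertex from each component such that $\mathrm{td}(G-U)\le D-1$. For each $y\in X_U$, the functions

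$$f^y_A(x_A)=f_{U\cup A}(y,x_A),\qquad A\subseteq V\setminus U,\quad |A|\le h(D-1),$$

form an $h(D-1)$-family. Let $g^y$ be the function that the induction hypothesis gives for this family and the graph $G-U$. Put $g(y,x_{V\setminus U})=g^y(x_{V\setminus U})$.

For $A\in E\cup\{\emptyset\}$, the set $A\setminus U$ is empty, a singleton, or an edge of $G-U$. Hence $g|_{U\cup A}=f_{U\cup A}$, and so $g|_A=f_A$.

*Case 2: $G$ has more than $h$ components.* Let $\pi\colon\mathbb R^\rho\to\mathbb R^d$ be the linear map that sends the unit vectors to generators of the extreme rays. Then $\pi(\mathbb R_+^\rho)=K$. A **lift** of a component $C$ is a function $\gamma_C\colon X_C\to\mathbb R_+^\rho$ such that

$$(\pi\circ\gamma_C)|_A=f_A\qquad\text{for all }A\in E\cup\{\emptyset\}\text{ with }A\subseteq C.$$

Let $\Lambda_C$ be the set of totals of all lifts of $C$. It is convex and lies in the affine space $\pi^{-1}(f_\emptyset)$, which has dimension $\rho-d=h-1$.

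Take any $h$ or fewer components. Case 1 gives a $K$-valued function on their union with the required marginals. Choose a preimage in $\mathbb R_+^\rho$ for each of its values. The marginals of the resulting function on the individual components are lifts with a common total. So any $h$ or fewer of the sets $\Lambda_C$ intersect.

By Helly's theorem, all components have lifts $\gamma_C$ with the same total $\alpha$. Define $\gamma\colon X_V\to\mathbb R_+^\rho$ coordinatewise by

$$\gamma(x_V)_j=\alpha_j\prod_C\frac{\gamma_C(x_C)_j}{\alpha_j}$$

if $\alpha_j>0$, and by $\gamma(x_V)_j=0$ otherwise. Then $\gamma|_C=\gamma_C$ for every $C$, and $g=\pi\circ\gamma$ is the required function. □

## 4 Lower Bounds

The marginals of any function $F\colon X_V\to\mathbb R^d$ agree with one another. Therefore, if all its marginals on at most $k$ variables take values in $K$, they define a network of level $k$, even when $F$ itself leaves $K$. Two of our three lower bounds use such functions.

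### 4.1 Cones with Many Extreme Rays

The first construction is a pigeonhole argument. It forces $r$ events of mass $u$ to be disjoint within a total mass of $(r-1)u$.

**Theorem 2.** *For every cone $K$ and every graph $G$ with $n\ge2$ vertices,*

$$\lambda(K,G)\ge\min\{n,\lceil\rho/d\rceil\}.$$

*In particular, $\lambda(K,G)=n$ if $K$ is not polyhedral.*

**Proof.** Let $r$ be the right-hand side. We may assume $r\ge3$. There are at least $(r-1)d+1$ extreme rays. Apply Tverberg's theorem to that many of their points in a cross-section of $K$. After scaling the points by their convex coefficients and discarding zeros, we obtain finite sets $R_1,\dots,R_r$ of nonzero vectors with two properties. All the vectors lie on different extreme rays, and every $R_i$ has the same sum $u\in K\setminus\{0\}$.

Number the variables $1,\dots,n$. Let $X_i=\{*\}\cup R_i$ for $i\le r$ and $X_i=\{*\}$ for $i>r$. Define

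$$F(x_V)=\begin{cases}-u&\text{if all states are }*,\\ p&\text{if exactly one state differs from }*\text{ and it is }p,\\ 0&\text{otherwise.}\end{cases}$$

Let $|A|\le r-1$. At the joint state $(*,\dots,*)$, the marginal $F|_A$ equals $(r-|A\cap\{1,\dots,r\}|-1)u\in K$. Each of its other values is zero or belongs to some $R_i$. So $F$ defines a network of level $r-1$. This network has total $(r-1)u$ and satisfies $f_i(p)=p$ for $p\in R_i$.

Suppose that $g\colon X_V\to K$ has these unary marginals. If $x_V$ contains two states other than $*$, then by (2) the value $g(x_V)$ lies on two different extreme rays, so it is zero. The unary marginals now force $g=F$. This is impossible because $-u\notin K$. □

### 4.2 Parity States

The other two lower bounds use Tseitin's parity constraints [16]. Let $H$ be a connected induced subgraph of $G$ with vertex set $W$, and fix $o\in W$. A state of a variable $i\in W$ is an assignment of bits to the edges of $H$ at $i$. We denote the set of these states by $Z_i$. A variable outside $W$ has a single state, which plays no role.

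A state of $i\in W$ is **defective** if its bits have odd sum and $i\ne o$, or even sum and $i=o$. A joint state $z\in Z_V$ is **coherent** if the two ends of every edge of $H$ give it the same bit. Summing all bits modulo two shows that

$$\text{every coherent joint state has an odd number of defective states.} \tag{3}$$

Flipping the bits along a path toggles defectiveness at its two ends and nowhere else. Since $H$ is connected, every $T\subseteq W$ of odd size is the set of defective variables of some coherent joint state. Let $\mu_T\colon Z_V\to\mathbb R_+$ be the uniform probability distribution on these joint states. We abbreviate $\mu_{\{v\}}$ to $\mu_v$.

**Lemma 1.** *If distinct vertices $u,v$ are joined by a path in $H$ that avoids $A$, then $\mu_T|_A=\mu_{T\triangle\{u,v\}}|_A$.*

**Proof.** Flipping the bits along the path is a bijection between the supports of the two distributions. It changes no state of a variable in $A$. □

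The treewidth bound now follows by a standard argument (cf. [3], [4]). We use the theorem of Seymour and Thomas [15]: if $\mathrm{tw}(H)=w$, then one can assign to each $A\subseteq W$ with $|A|\le w$ a component $\beta(A)$ of $H-A$, so that $B\subseteq A$ implies $\beta(A)\subseteq\beta(B)$.

**Theorem 3.** *For every cone $K$, we have $\lambda(K,G)\ge\mathrm{tw}(G)+1$.*

**Proof.** We may assume $w=\mathrm{tw}(G)\ge2$. Let $H$ be a component of treewidth $w$, and fix $p\in K\setminus\{0\}$. For $|A|\le w$, put $f_A=\mu_v|_A\cdot p$ with $v\in\beta(A\cap W)$. By Lemma 1, the choice of $v$ does not matter. A vertex that is admissible for $A$ is admissible for all subsets of $A$, so these functions form a $w$-family.

The unary functions vanish on defective states. The binary functions vanish on pairs of states that disagree on their shared bit. By (2) and (3), any $K$-valued $g$ with these marginals is identically zero. But its total must be $p$. □

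### 4.3 Nested Systems

On a chain, the construction of Theorem 3 gives nothing. We need a structure that is present whenever the treedepth is much larger than the treewidth.

**Definition 3.** *A **nested system of depth $m$** in $G$ consists of nonempty connected vertex sets $B_s$, indexed by the binary words $s$ of length at most $m$. For $|s|<m$, the sets $B_{s0}$ and $B_{s1}$ are disjoint subsets of $B_s$ with no edge between them.*

**Example 1.** A chain with $2^{m+1}-1$ vertices has a nested system of depth $m$. Remove the middle vertex and continue in both halves.

The next lemma is a simple relative of the structural results on treedepth in [8].

**Lemma 2.** *Let $w=\mathrm{tw}(G)$. If $B$ is connected and $\mathrm{td}(G[B])>m(w+1)$, then $G$ has a nested system of depth $m$ whose largest set is $B$.*

**Proof.** The case $m=0$ is trivial. For $m\ge1$, consider all connected sets $C\subseteq B$ with $\mathrm{td}(G[C])>(m-1)(w+1)$. If two of them are disjoint and nonadjacent, apply induction to both.

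Otherwise, fix a tree decomposition of $G$ of width $w$. For each such $C$, the bags that meet $C$ form a subtree, and any two of these subtrees intersect. Pairwise intersecting subtrees of a tree have a common node, so one bag $Y$ meets every such $C$. Then each component of $G[B\setminus Y]$ has treedepth at most $(m-1)(w+1)$. Since $|Y|\le w+1$, we get $\mathrm{td}(G[B])\le m(w+1)$, a contradiction. □

### 4.4 A Negative Total Hidden from the Defects

By (3), every coherent joint state contains a defect. Nevertheless, a real function on these joint states can have a negative total while all its small marginals are nonnegative wherever they show a defect. This is the central step of the lower bound.

**Lemma 3.** *Let $G$ have a nested system of depth $m$, and let $H$ be induced by its largest set. If $k\ge1$ and $2(k-1)<m$, then there is a function $\nu\colon Z_V\to\mathbb R$ such that*

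1. *$\nu$ vanishes on joint states that are not coherent;*
2. *$\nu|_\emptyset<0$;*
3. *$\nu|_A(z_A)\ge0$ whenever $|A|\le k$ and $z_A$ contains a defective state.*

**Proof.** For every word $t$ of length $m$, choose a vertex $v_t\in B_t$. These $2^m$ vertices are distinct.

For every shorter word $s$, take a shortest path from $B_{s0}$ to $B_{s1}$ inside $B_s$. It has an interior vertex because the two sets are nonadjacent. Choose one and call it $u_s$. All interior vertices of the path lie outside both sets. Hence

$$\begin{aligned}&u_s\text{ is connected to every vertex of }B_{s1}\text{ within }B_s\setminus B_{s0},\\&u_s\text{ is connected to every vertex of }B_{s0}\text{ within }B_s\setminus B_{s1}.\end{aligned} \tag{4}$$

Let $\sigma$ be the average of the $2^m$ distributions $\mu_{v_t}$. For $j=0,\dots,m-1$, let $\tau_j$ be the average of $\mu_T$ over all triples

$$T=\{v_t,u_s,v_{t'}\},\qquad |s|=j,\quad t\text{ extends }s0,\quad t'\text{ extends }s1.$$

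There are $2^j\cdot4^{m-j-1}$ such triples, and each chosen vertex $v_t$ lies in $2^{m-j-1}$ of them. So the triples that contain a given $v_t$ have total weight $2^{1-m}$ in $\tau_j$. Define

$$\nu=\sum_{j=0}^{m-1}\tau_j-2(m-k+1)\,\sigma. \tag{5}$$

Property 1 is immediate. The total of $\nu$ is $m-2(m-k+1)=2(k-1)-m<0$, which is property 2.

For property 3, let $|A|\le k$ and let $z_i$ be defective for some $i\in A$. If $\sigma|_A(z_A)=0$, there is nothing to prove. Otherwise $i=v_t$ for some $t$. Among the distributions averaged in $\sigma$, only $\mu_{v_t}$ makes $i$ defective, so

$$\sigma|_A(z_A)=2^{-m}\mu_{v_t}|_A(z_A). \tag{6}$$

Let $t(j)$ be the prefix of $t$ of length $j$, and put $L_j=B_{t(j)}\setminus B_{t(j+1)}$. The sets $L_0,\dots,L_{m-1}$ are disjoint, and none contains $v_t$. Since $A$ has at most $k-1$ vertices other than $v_t$, it avoids at least $m-k+1$ of these sets.

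Suppose that $A$ avoids $L_j$, and let $T$ be a triple of $\tau_j$ that contains $v_t$. By (4), the other two vertices of $T$ are joined by a path in $L_j$. Lemma 1 gives $\mu_T|_A=\mu_{v_t}|_A$. Keeping only these triples and using (6), we obtain

$$\tau_j|_A(z_A)\ge2^{1-m}\mu_{v_t}|_A(z_A)=2\,\sigma|_A(z_A).$$

This holds for at least $m-k+1$ indices $j$, and the remaining $\tau_j$ are nonnegative. Property 3 now follows from (5). □

### 4.5 Moving the Function into the Cone

It remains to cancel the negative marginals of $\nu$ at joint states that show no defect, while keeping a record of its negative total. Every polyhedral cone that is not simplicial has room for this.

**Lemma 4.** *Let $K$ be polyhedral and not simplicial. Then there are faces $\Phi_+,\Phi_-$, vectors $a,b\in\Phi_+$ and $c\in\Phi_-$, and a linear functional $\ell$ such that*

$$b+c-a\in K,\qquad \ell\ge0\text{ on }\Phi_+\cup\Phi_-,\qquad \ell(a)>0,\qquad \ell(b)=\ell(c)=0. \tag{7}$$

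**Proof.** Let $K'$ be an inclusion-minimal face of $K$ that is not simplicial in its linear span, and let $e$ be its dimension. Interiors below are taken in this span.

Let $\Phi_+$ be a facet of $K'$. By minimality, it is generated by independent vectors $r_1,\dots,r_{e-1}$. Let $\Phi_-$ be an extreme ray of $K'$ outside $\Phi_+$, with generator $r_e$. Both are faces of $K$, and $r_1,\dots,r_e$ is a basis of the span of $K'$.

The simplicial cone $\Delta$ generated by this basis is a proper subset of $K'$. A segment from an interior point of $\Delta$ to a point of $K'\setminus\Delta$ crosses the boundary of $\Delta$ at a point $p$ that is interior to $K'$. Write $p=\sum_jp_jr_j$. All coefficients are nonnegative and at least one is zero. Moreover $p_e>0$, because $p\notin\Phi_+$. After renumbering, $p_1=0$.

Put $c=p_er_e$, $b=p-c$ and $a=\varepsilon r_1$, where $\varepsilon>0$ is so small that $p-a\in K'$. Let $\ell$ be the coefficient of $r_1$, extended linearly to $\mathbb R^d$. Then (7) holds. □

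**Theorem 4.** *Let $K$ be polyhedral and not simplicial, and let $G$ have a nested system of depth $m$. If $k\ge2$ and $2(k-1)<m$, then some $K$-valued network on $G$ has level $k$ but is not globally consistent. Consequently, $\lambda(K,G)\ge1+m/2$. If $G$ is a chain, the network has at most six states per variable.*

**Proof.** Take $\nu$ from Lemma 3 and the objects from Lemma 4. Let $\omega$ be the pointwise absolute value of $\nu$.

Form $X_i$ from $Z_i$ by replacing each defective state with two copies, tagged $+$ and $-$. A vertex of degree two then has six states, and a vertex of degree one has three. For $z\in Z_V$, let $z^+$ and $z^-$ be the joint states in which all defective states of $z$ receive the indicated tag. For coherent $z$ these two differ, by (3). Define $F\colon X_V\to\mathbb R^d$ by

$$F(z^+)=\nu(z)\,a+\omega(z)\,b,\qquad F(z^-)=\omega(z)\,c$$

for coherent $z$, and by $F=0$ elsewhere.

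*The network has level $k$.* Let $|A|\le k$ and $x_A\in X_A$. Let $z_A$ be $x_A$ with its tags erased, and write $\bar\nu=\nu|_A(z_A)$ and $\bar\omega=\omega|_A(z_A)$. Note that $|\bar\nu|\le\bar\omega$. There are four cases.

- If $x_A$ has no tags, then $F|_A(x_A)=\bar\nu a+\bar\omega(b+c)=(\bar\nu+\bar\omega)a+\bar\omega(b+c-a)\in K$.
- If $x_A$ has tags and all are $+$, then $\bar\nu\ge0$ by Lemma 3, and $F|_A(x_A)=\bar\nu a+\bar\omega b\in\Phi_+$.
- If $x_A$ has tags and all are $-$, then $F|_A(x_A)=\bar\omega c\in\Phi_-$.
- If $x_A$ has both tags, then $F|_A(x_A)=0$.

So the functions $f_A=F|_A$ with $|A|\le k$ form a $K$-valued $k$-family.

*The network is not globally consistent.* Suppose that $g\colon X_V\to K$ satisfies $g|_A=f_A$ for all $A\in E$, and let $g(x_V)\ne0$. By (2), applied to the face $\{0\}$, we have $f_A(x_A)\ne0$ for every edge $A$. Hence $x_V$ is coherent once its tags are erased.

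By (3), some $x_i$ carries a tag. The second and third cases above give $f_i(x_i)\in\Phi_+\cup\Phi_-$, and then (2) gives $g(x_V)\in\Phi_+\cup\Phi_-$. Thus $\ell$ is nonnegative on every value of $g$, and so on its total. On the other hand,

$$\ell(g|_\emptyset)=\ell\big(\nu|_\emptyset\,a+\omega|_\emptyset\,(b+c)\big)=\nu|_\emptyset\,\ell(a)<0,$$

a contradiction. □

## 5 The Classification

**Theorem 5.** *Let $K$ be a closed pointed convex cone spanning $\mathbb R^d$, $d\ge1$, with $\rho$ extreme rays. Let $G$ have $n\ge2$ vertices, treewidth $w$ and treedepth $D$.*

1. *If $\rho=d$, then $\lambda(K,G)=\max\{2,w+1\}$.*
2. *If $d<\rho<\infty$, then*
$$\sqrt{D/2}\ \le\ \max\Big\{w+1,\ \frac{D}{2(w+1)}\Big\}\ \le\ \lambda(K,G)\ \le\ (\rho-d+1)D.$$
3. *If $\rho=\infty$, then $\lambda(K,G)=n$.*

**Proof.**

1) The lower bound is Theorem 3. For the upper bound, identify $K$ with $\mathbb R_+^d$ and treat each coordinate separately. A $(w+1)$-family gives nonnegative functions on the bags of a tree decomposition of width $w$, and these agree on the intersections of bags. By the junction tree theorem [17], [18], such functions are marginals of one nonnegative function.

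2) The upper bound is Theorem 1. Lemma 2, applied to a component of treedepth $D$, gives a nested system of depth $m=\lceil D/(w+1)\rceil-1$. By Theorem 4, $\lambda\ge1+m/2>D/(2w+2)$. Theorem 3 gives $\lambda\ge w+1$. The product of these two lower bounds is $D/2$, which proves the first inequality.

3) This is Theorem 2. □

Fix a cone and a class of graphs. By Theorem 5, a single level suffices for the whole class if and only if the class has bounded treewidth, bounded treedepth, or a bounded number of vertices, according to the type of the cone.

**Example 2.** Let $K$ be polyhedral and not simplicial. On a forest, $D/4\le\lambda(K,G)\le(\rho-d+1)D$. On a chain, Example 1 gives a nested system of depth $\lfloor\log_2(n+1)\rfloor-1$, so Theorems 1 and 4 yield

$$\tfrac12\log_2(n+1)\ <\ \lambda(K,P_n)\ \le\ (\rho-d+1)\lceil\log_2(n+1)\rceil. \tag{8}$$

**Remark 1.** The lower bounds also hold for a finitely generated monoid $S\subseteq\mathbb Z^d$ that generates the cone $K$. All vectors and coefficients in Section 4 can then be chosen rational. Every rational point of $K$ has a positive integer multiple in $S$, so a multiple of the constructed family is $S$-valued. The resulting network is not globally consistent over $K$, hence not over $S$. We do not claim Theorem 1 for such monoids, because its proof uses convexity.

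## 6 Instances

### 6.1 A Semiring of Sum-Product Type

Consider

$$Q=\{(\alpha,\beta,\gamma)\in\mathbb R_+^3\mid\beta\le\alpha,\ \gamma\le\alpha\}$$

with coordinatewise addition and multiplication. This is a commutative semiring with zero and identity. A $Q$-valued function describes a measure together with two measures that it dominates.

The cone $Q$ has four extreme rays, generated by the vectors $(1,\beta,\gamma)$ with $\beta,\gamma\in\{0,1\}$. In Lemma 4 one can take $a=(1,0,0)$, $b=(1,1,0)$, $c=(1,0,1)$ and $\ell=\alpha-\beta-\gamma$. By (8),

$$\tfrac12\log_2(n+1)<\lambda(Q,P_n)\le2\lceil\log_2(n+1)\rceil. \tag{9}$$

With only one dominated measure, the cone is simplicial and level 2 suffices on every tree.

### 6.2 The Ordinary Marginal Polytope

Inequality (9) also has a meaning for the hierarchy of [20] over $\mathbb R_+$. Add two Boolean variables $s,t$ to a chain, and take the hyperedges $\{s,i,i+1\}$ and $\{t,i,i+1\}$. For $k\ge2$, let $J_k$ couple all sets that contain at most $k$ chain variables and at most one of $s,t$.

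Consistent functions on these sets are the same thing as a $Q$-valued $k$-family on the chain. The correspondence is

$$x_A\mapsto\big(f_A(x_A),\ f_{A\cup\{s\}}(x_A,1),\ f_{A\cup\{t\}}(x_A,1)\big).$$

Global consistency corresponds as well. A joint function of all $n+2$ variables gives a $Q$-valued function by the same formula. Conversely, given $g(x_V)=(\alpha,\beta,\gamma)$ with $\alpha>0$, assign mass $\alpha$ to $x_V$ and let $s$ and $t$ equal $1$ independently, with probabilities $\beta/\alpha$ and $\gamma/\alpha$.

Hence the least $k$ for which $J_k$ describes the marginal polytope, for all domains of the chain variables, is $\Theta(\log n)$. This threshold is not explained by junction trees. Every chain variable is adjacent to both $s$ and $t$, so a tree decomposition that keeps $s$ and $t$ apart has a bag containing the entire chain. For other tightness conditions that go beyond treewidth, see [14].

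### 6.3 A Second-Order Expectation Semiring

The expectation semiring in [20, Section 5.5] records a mass and a first moment. Recording the second moment as well [10] leads to the product

$$(a_0,a_1,a_2)\otimes(b_0,b_1,b_2)=(a_0b_0,\ a_0b_1+a_1b_0,\ a_0b_2+2a_1b_1+a_2b_0),$$

with coordinatewise addition. The moment vectors of finitely supported measures on $\mathbb R$ have the closure

$$M=\{a\in\mathbb R^3\mid a_0\ge0,\ a_2\ge0,\ a_1^2\le a_0a_2\}.$$

The product corresponds to convolution of measures, so $M$ is a commutative semiring. As a cone it is not polyhedral. Therefore $\lambda(M,G)=n$ for every graph, including the graph with no edges.

### 6.4 Convex Sets

Outside cones, failure of the transportation property need not force an unbounded level on trees. So the lower bounds above are not formal consequences of that failure.

Let $S$ consist of the compact convex subsets of $\mathbb R^e$, including $\emptyset$, with $a+b=\mathrm{conv}(a\cup b)$. This is the addition of [20, Example 15]. On a line, the lists $(\{0\},\{2\})$ and $([0,1],[1,2])$ have equal sums. They are not the row and column sums of a matrix, because each entry would be a subset of $\{0\}$ or of $\{2\}$.

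**Theorem 6.** *For this semigroup, $\lambda(S,G)\le4$ on every forest $G$.*

**Proof.** Given a 4-family, put $g(x_V)=\bigcap_{B\in E}f_B(x_B)$. Fix $A\in E$ and $x_A$. Clearly $g|_A(x_A)\subseteq f_A(x_A)$. A compact convex set is the convex hull of its extreme points. So it suffices to find, for each extreme point $p$ of $f_A(x_A)$, an extension $x_V$ with $p\in g(x_V)$.

Order the vertices so that $A$ comes first and each later vertex has at most one earlier neighbor. We choose states in this order, maintaining $p\in f_{A\cup\{i\}}(x_{A\cup\{i\}})$ for every processed vertex $i$.

Let $j$ be the next vertex. Let $U$ consist of $A$ and the earlier neighbor of $j$, if there is one. Then $p\in f_U(x_U)\subseteq f_A(x_A)$, so $p$ is an extreme point of $f_U(x_U)$. This set is the convex hull of the sets $f_{U\cup\{j\}}(x_U,x_j)$, so one of them contains $p$. Choose the corresponding $x_j$. Marginalization only enlarges sets. Hence the invariant holds for $j$, and $p$ belongs to $f_B(x_B)$ for every $B\subseteq U\cup\{j\}$. When all vertices have been processed, $p\in g(x_V)$. □

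## 7 Summary

We have asked which level of marginal consistency guarantees global consistency of a pairwise network with values in a closed pointed convex cone of finite dimension. The relevant graph parameter is the treewidth for simplicial cones, the treedepth for the other polyhedral cones, and the number of variables for all remaining cones. A single extreme ray beyond the dimension already raises the level needed on chains from 2 to $\Theta(\log n)$.

Two questions remain open. The first is whether, for a fixed polyhedral cone that is not simplicial, the exact level is linear in the treedepth on all graphs. We have proved this for bounded treewidth, and a square-root lower bound in general. The second is whether a logarithmic level suffices on trees for every finitely generated commutative monoid. By Remark 1, no bound of smaller order is possible.
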